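# UNDERSTANDING FINITE TIME EMBEDDINGS IN DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion model serves a continuum of noise levels with one set of weights, and tells the levels apart through a finite-dimensional time embedding. Recent theory for Gaussian data and a linear time-gated predictor explains the roles of prediction target, timestep sampling, and width, but treats this embedding as infinitely expressive. We determine what the trained model generates when the embedding has $K$ features. At full width, its covariance is $\exp r(H)$, where $H$ is the data covariance and $r$ is a rational function of degree at most $K$ with simple negative poles. Every such function arises from some design. We then establish three results: (i) exact generation is possible if and only if $H$ has at most $2K+1$ distinct eigenvalues, and the optimal worst-case Wasserstein error per direction has order $e^{-\pi\sqrt{2K}}$; (ii) exactly one family of targets and timestep weightings, a form of EDM preconditioning, makes generation error linear in the excess loss for every embedding; and (iii) with polynomial features, changing only the timestep density reduces the required $K$ from a power of the condition number to its logarithm.

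## 1 INTRODUCTION

Diffusion and flow models learn a velocity field along the path $z_t=tx+(1-t)\epsilon$ from Gaussian noise $\epsilon$ to data $x$ (Lipman et al., 2023). One network handles every timestep. Typically, $t$ is mapped to a feature vector that rescales the hidden units.

Anonymous (2027) isolates this mechanism in the predictor $U\,\mathrm{diag}(E\phi(t))V^\top z$, which has two capacity parameters: the width $m$ and the embedding dimension $K$. That work removes the second by allowing arbitrary continuous gates. It then shows that every eigendirection selected by training is generated exactly. The effect of finite $K$ is covered only by a worst-case bound, in which generation error scales as the square root of the excess loss.

Two simple observations suggest different answers for how large $K$ must be. **Observation 1: One feature can generate any centered Gaussian.** Each endpoint variance depends on a single integral of its gate, which can be set by hand. **Observation 2: Exact denoising needs about one feature per eigenvalue.** The Bayes velocities of distinct eigenvalues are linearly independent functions of time. Training fits the denoiser but is judged on generation, so neither observation describes it. We therefore ask: *What does the loss minimizer generate with $K$ time features, and how far can the target and timestep sampling compensate for a small $K$?*

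The starting point is that the variance of $z_t$ along an eigendirection is affine in its eigenvalue $\lambda$. The normal equations are then affine in $\lambda$, so the trained gate is rational in $\lambda$. Generation integrates the gate and exponentiates the result. Training thus builds a rational approximation of $\log\lambda$, which we call the *response* of the design.

We make four contributions.

- **Characterization of trained models.** Section 4 identifies exactly which responses can occur.
- **Training loss as generation error.** Section 5.1 finds the only targets and weightings under which generation error is linear in the excess loss for every embedding.
- **Optimal embedding dimension.** Sections 5.2 and 5.3 give the threshold for exact generation and sharp rates below it. The lower bounds also cover embeddings, targets, and weightings tuned to the data.
- **Timestep sampling in place of capacity.** Section 6 shows that a suitable density makes polynomial features optimal up to an asymptotic factor of two in $K$. Standard densities require exponentially more features.

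## 2 Related Work

**Prediction target, capacity, and time conditioning.** Our model is that of Anonymous (2027), whose Proposition 2 approximates continuous gates as $K\to\infty$, without a rate. The main analysis of Jin & Wang (2026) treats a time-independent linear predictor, a case of $K=1$, through its regression loss. Martin et al. (2026) and Kang et al. (2026) study spatial bottlenecks. Nonlinear networks can also infer the timestep from their input (Helbling et al., 2026), a mechanism absent from our model.

**Timestep weighting.** The weighting that we single out combines the EDM preconditioning and loss weight of Karras et al. (2022) with log-uniform noise levels. EDM motivates these choices by normalizing variances, whereas we derive them from a property of the generated distribution. Ambrogioni et al. (2026) optimize timestep sampling for well-specified models, whose population minimizer does not depend on the density. Our results concern the dependence that appears under misspecification.

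**Rational approximation.** The closest work in method is Becker et al. (2026). They relate Gaussian sampling from score queries to Zolotarev's approximation of the inverse square root. Their resource is the number of calls to a given score. Ours is the capacity of a trained, inexact score, and the connection to rational functions arises through training.

The approximation rates for the logarithm are classical, and we do not claim them as new. Our estimates adapt Gonchar's error formula and the associated extremal polynomials (see Beckermann et al., 2021), together with the product estimates of Zolotarev, Newman (1964), and Ganelius (1976). Two further ideas come from numerical analysis: projection onto $K$ dimensions can match $2K$ values of a transfer function (Grimme, 1997), and the error in a functional of a Galerkin solution is a product of two residuals (Giles & Süli, 2002). Our contribution is to identify diffusion training with this approximation problem and to determine what each design choice controls.

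## 3 Problem Setup

**Data.** Let $x\sim\mathcal N(0,H)$, where $H=\sum_i\lambda_ie_ie_i^\top$ and $1=\lambda_1>\dots>\lambda_D>0$. Repeated eigenvalues can be allowed by letting $D$ count the distinct ones in Theorem 4. Along a direction with eigenvalue $\lambda$, the variance of $z_t$ and the Bayes coefficient for the velocity $v=x-\epsilon$ are

$$q_\lambda(t)=t^2\lambda+(1-t)^2,\qquad u_\lambda(t)=\frac{t\lambda-(1-t)}{q_\lambda(t)}=\frac{q_\lambda'(t)}{2q_\lambda(t)}.\tag{1}$$

In particular, $2\int_0^1u_\lambda\,dt=\log\lambda$.

**Predictor class.** An embedding is a continuous map $\phi:[0,1]\to\mathbb R^K$ with linearly independent coordinates. The predictor is

$$f(z;t)=U\,\mathrm{diag}(E\phi(t))V^\top z,\qquad U,V\in\mathbb R^{D\times m},\quad E\in\mathbb R^{m\times K}.\tag{2}$$

**Prediction target.** A target is given by continuous functions $u_0$ and $c>0$ on $[0,1]$. The network predicts $(v-u_0z_t)/c$, so its velocity is $v_f=u_0z+cf$. The symbol $u_0$ always denotes this default coefficient. The zero predictor generates the variance $\sigma^2=\exp(2\int_0^1u_0\,dt)$. We use two families.

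- The *$\alpha$-target* is $\alpha x-(1-\alpha)\epsilon$, with $0<\alpha<1$. Writing $d_\alpha=\alpha(1-t)+(1-\alpha)t$, it has $u_0=(1-2\alpha)/d_\alpha$ and $c=1/d_\alpha$. The value $\alpha=1/2$ gives $v$-prediction.
- The *EDM target* with reference variance $\mu>0$ has $u_0=u_\mu$ and $c=\sqrt{\mu/q_\mu}$, so $\sigma^2=\mu$.

The singular case of $x$-prediction is treated in Remark 1.

**Training loss.** For a positive continuous weighting $w$ on $(0,1)$, training minimizes the population excess loss

$$\Delta(f)=\int_0^1w(t)\,\mathbb E\|v_f(z_t;t)-\mathbb E[v\mid z_t]\|^2\,dt.\tag{3}$$

We require $c\phi_k$ and $u_\lambda-u_0$ to lie in $L^2(w)$ for all $k$ and all $\lambda>0$. This is automatic when $w$ is a sampling density. We also allow nonintegrable $w$, which represents a sampling density multiplied by a loss weight. A *design* consists of a target, a weighting, and an embedding.

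**Generation error.** Generation solves $\dot Z_t=v_f(Z_t;t)$ from $Z_0\sim\mathcal N(0,I_D)$. The minimizers below generate centered Gaussians with covariance $\sum_i\hat\lambda_ie_ie_i^\top$. We measure their relative error and their Wasserstein error:

$$\mathcal E=\max_i|\log(\hat\lambda_i/\lambda_i)|,\qquad W_2^2=\sum_i\Big(\sqrt{\hat\lambda_i}-\sqrt{\lambda_i}\Big)^2.$$

## 4 Rational Response: From the Embedding to the Generated Covariance

This section reduces a design to one scalar function and then determines which functions occur. Appendix A contains the proofs.

### 4.1 Training: Projecting the Bayes Gate

Let $\Psi=\mathrm{span}\{c\phi_1,\dots,c\phi_K\}$ be the space of available velocity corrections, and let $g_\lambda=u_\lambda-u_0$ be the ideal correction. Write $\Pi_\lambda$ for the orthogonal projection onto $\Psi$ under

$$\langle\psi,\chi\rangle_\lambda=\int_0^1w\,q_\lambda\,\psi\chi\,dt.$$

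**Definition 1 (Score, residual, and response).** For $\lambda>0$, set

$$S(\lambda)=\|\Pi_\lambda g_\lambda\|_\lambda^2,\qquad \eta(\lambda)=\|g_\lambda-\Pi_\lambda g_\lambda\|_\lambda^2,\qquad r(\lambda)=\log\sigma^2+2\int_0^1\Pi_\lambda g_\lambda\,dt.$$

These functions depend on the design and not on $H$. The score $S$ is the finite-embedding version of the spectral score of Anonymous (2027). Define

$$\mathcal R_K=\Big\{\lambda\mapsto\gamma_0+\sum_{k=1}^K\frac{\gamma_k}{\lambda+\tau_k}\ :\ \gamma_k\in\mathbb R,\ \tau_k>0\Big\}.$$

**Theorem 1 (The response is rational).** *Every design has $r\in\mathcal R_K$. If $I$ indexes the $\min\{m,D\}$ largest scores $S(\lambda_i)$, then*

$$f^\star(z;t)=\frac1{c(t)}\sum_{i\in I}(\Pi_{\lambda_i}g_{\lambda_i})(t)\,(e_i^\top z)e_i$$

*minimizes the loss. It generates $\hat\lambda_i=e^{r(\lambda_i)}$ for $i\in I$ and $\hat\lambda_i=\sigma^2$ otherwise. For $m\ge D$, it is the unique minimizing predictor and generates $\mathcal N(0,\exp r(H))$.*

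Width thus decides how many directions are trained, and the embedding limits how accurately they are generated. To isolate the second effect, **we take $m\ge D$ from now on.**

### 4.2 Design: Realizing Every Rational Response

**Theorem 2 (Realization).** *Fix $\alpha\in(0,1)$ and $K\ge1$. Every $r\in\mathcal R_K$ is the response of a design with the $\alpha$-target, $K$ features, and a sampling density that is positive and continuous on $[0,1]$.*

For each $H$, optimizing the design is therefore exactly the problem of approximating the logarithm on its spectrum by $\mathcal R_K$. Moreover, any generated covariance obtained below with a nonintegrable weighting can also be obtained with $v$-prediction and an ordinary sampling density.

## 5 Optimal Design Choices in Terms of Embedding Dimension

We first choose the target and weighting, and then determine how many features are needed. Appendix B contains the proofs.

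### 5.1 Matching the Target and the Weighting

Call a target and weighting *matched* if, for some $\mu>0$,

$$u_0=u_\mu,\qquad w(t)=\frac{q_\mu(t)}{t(1-t)}.\tag{4}$$

In terms of the noise level $s=(1-t)/t$, this weights the clean-data error by $(s^2+\mu)s^{-2}\,d\log s$. Up to a constant, it is the EDM loss weight with log-uniform noise levels.

**Theorem 3 (Excess loss as generation error).**

*(a) For a matched pair, every embedding satisfies*

$$\eta(\lambda)=\tfrac12(\lambda-\mu)\big(\log\lambda-r(\lambda)\big),\tag{5}$$

*and $e^{r(\lambda)}$ lies between $\mu$ and $\lambda$. In particular, $\mu=2$ gives $W_2^2\le2\,\Delta(f^\star)^2$ for every $H$.*

*(b) Suppose that a pair is not matched, even after rescaling $w$. Then the following hold for all but at most one $\lambda>0$. For some one-feature embedding, training moves the variance from $\sigma^2$ away from $\lambda$. Along some sequence of one-feature embeddings, $0<\eta(\lambda)\to0$ and $|\log\lambda-r(\lambda)|\asymp\sqrt{\eta(\lambda)}$.*

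In Theorem 6 of Anonymous (2027), a residual loss $\eta$ can add order $\eta$ to $W_2^2$. Part (b) shows that finite embeddings attain this order for every $\alpha$-target and every density. Matching improves it to $\eta^2$, with no dependence on dimension or conditioning.

### 5.2 Exact Generation

Choose $2K+1$ positive *nodes* $\mu,\mu_1,\dots,\mu_K,\nu_1,\dots,\nu_K$, with repetitions allowed. The *interpolating design* uses the EDM target with reference variance $\mu$, together with

$$c\phi_k=\frac{t^{2k-1}(1-t)}{q_\mu\,q_{\mu_1}\cdots q_{\mu_k}},\qquad w=\frac{q_\mu}{t(1-t)}\prod_{k=1}^K\frac{q_{\mu_k}}{q_{\nu_k}}.\tag{6}$$

It is matched when $\nu_k=\mu_k$ for all $k$. Let $a_0,\dots,a_{2K}$ be the square roots of all the nodes, and set

$$B(\xi)=\prod_{j=0}^{2K}\frac{\xi-a_j}{\xi+a_j},\qquad\beta(\xi)=\prod_{k=1}^K\frac{\xi-\sqrt{\mu_k}}{\xi+\sqrt{\mu_k}}.$$

**Proposition 1 (Error of the interpolating design).** *The response of (6) satisfies*

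$$\log\lambda-r(\lambda)=\Theta(\lambda)B(\sqrt\lambda),\qquad\pi\le\Theta(\lambda)<\infty.$$

*If $\nu_k=\mu_k$ for all $k$ and $|\beta(\sqrt\lambda)|\le1/8$, then $|\log\lambda-r(\lambda)|\le32\,\beta(\sqrt\lambda)^2$.*

Every node is generated exactly. The target supplies one node, the embedding supplies $K$, and the timestep weighting supplies $K$ more. No design can do better.

**Theorem 4 (Threshold for exact generation).** *There is a $K$-feature design whose loss minimizer generates $\mathcal N(0,H)$ if and only if $D\le2K+1$. When such a design exists, one also exists with any prescribed $\alpha$-target and a sampling density.*

For comparison, representing the Bayes predictor requires $D\le K+1$. Indeed, $\Psi$ must then contain the $D-1$ differences $u_{\lambda_i}-u_{\lambda_1}$, which are linearly independent because the $u_{\lambda_i}$ have distinct poles. Exact generation needs half as many features.

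### 5.3 Optimal Rates

**Theorem 5 (Optimal generation error).**

*(a) Let $\kappa>1$ and $0<\varepsilon\le1/2$. If*

$$K\ge\frac{\log(16\kappa)\log(128/\varepsilon)}{2\pi^2},$$

*then a single matched design has $\mathcal E\le\varepsilon$ for all $H$ with $\lambda_D\ge1/\kappa$. Conversely, for any $K$, on the spectrum $\{\kappa^{-j/(2K+1)}\}_{j=0}^{2K+1}$ every $K$-feature design has*

$$\mathcal E\ge\pi\exp\Big(-\frac{\pi^2(2K+1)}{\log\kappa}\Big).$$

*(b) There is an absolute constant $C$ such that, for each $K$, a single matched design satisfies*

$$\max_i\Big|\sqrt{\hat\lambda_i}-\sqrt{\lambda_i}\Big|\le Ce^{-\pi\sqrt{2K}}\qquad\text{for all }H.$$

*Hence $W_2\le C\sqrt D\,e^{-\pi\sqrt{2K}}$. Conversely, on the spectrum $\{e^{2\pi(\sqrt j-\sqrt{2K+1})}\}_{j=0}^{2K+1}$, every $K$-feature design has*

$$W_2\ge\max_i\Big|\sqrt{\hat\lambda_i}-\sqrt{\lambda_i}\Big|\ge\tfrac12e^{-\pi\sqrt{2K+1}}.$$

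As $\kappa\to\infty$ and $\varepsilon\to0$, the smallest sufficient embedding dimension is therefore

$$K^\star=(1+o(1))\,\frac{\log\kappa\,\log(1/\varepsilon)}{2\pi^2}.\tag{7}$$

The hard spectra are fixed before the design is chosen. The lower bounds thus apply even when the embedding is learned jointly with the weights.

**Remark 1 ($x$-prediction).** The lower bounds in Theorems 4 and 5 also hold at $\alpha=1$, for $C^1$ embeddings and sampling densities with finite minimum loss. See Appendix B.5.

## 6 Generation with a Prescribed Embedding

So far the features have been ours to choose. We now fix an $\alpha$-target and the polynomial embedding $\phi=(1,t,\dots,t^{K-1})$, and vary only the sampling density. This embedding seems poorly suited to the problem, since $u_\lambda$ changes sharply within distance $\sqrt\lambda$ of $t=1$.

Call a density *regular* if there are $t_0\in(0,1)$ and $C_0$ such that $w(t')\le C_0w(t)$ whenever $t_0\le t\le t'<1$. Examples include the uniform density, every logit-normal density, and the optimal density $w^\star\propto q_1^{-1/2}$ of Anonymous (2027). Put $\Lambda_\alpha=\max\{\alpha/(1-\alpha),(1-\alpha)/\alpha\}$.

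**Theorem 6 (An exponential saving from timestep sampling).** *Use the $\alpha$-target and polynomial features. Let $\kappa>1$ and $0<\varepsilon\le1/2$.*

*(a) Fix a regular density $w$. If $\mathcal E\le1$ for all $H$ with $\lambda_D\ge1/\kappa$, then $K\ge c_{\alpha,w}\,\kappa^{1/8}$, where $c_{\alpha,w}>0$ does not depend on $\kappa$.*

*(b) With $K=2N-1$, the density*

$$w(t)\propto\frac{d_\alpha(t)}{q_{\nu_1}(t)\cdots q_{\nu_N}(t)}\tag{8}$$

*generates each variance $\nu_1,\dots,\nu_N$ exactly. For suitable $N$ and nodes, it achieves $\mathcal E\le\varepsilon$ for all $H$ with $\lambda_D\ge1/\kappa$, using*

$$K\le\frac{\log(256\kappa)\log(64\Lambda_\alpha/\varepsilon)}{\pi^2}+\frac{\log\kappa}2+3.$$

This is asymptotically twice the optimum (7) over all designs. The mechanism is cancellation. Under (8), the function $1/(wq_{\nu_j})$ belongs to $\Psi$. One of the normal equations then says that the velocity error integrates to zero, however large it is at individual timesteps. Appendix C contains the proof.

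## 7 Examples

**One feature.** The following responses can be computed directly from Definition 1.

| Design | $r(\lambda)$ | $\hat\lambda$ at $\lambda=1/2$ |
|---|---|---|
| $v$-prediction, $\phi=1$, uniform $w$ | $3(\lambda-1)/(\lambda+1)$ | $0.368$ |
| $v$-prediction, $\phi=1$, $w\propto1/q_1$ | $\pi(\lambda-1)/(\lambda+1)$ | $0.351$ |
| Design (6), all nodes equal to $1$ | $2(\lambda-1)/(\lambda+1)$ | $0.513$ |

All three have default variance $1$. The first two overshoot the data variance. The matched design does not, and its response is the $[1/1]$ Padé approximant of the logarithm.

**An ill-conditioned spectrum.** Take $\kappa=10^6$ and $\varepsilon=0.01$. By Theorem 5, eight features suffice in every ambient dimension, while no design with three features suffices.

## 8 Conclusion and Discussion

In the time-gated Gaussian model, the embedding dimension bounds the degree of a rational approximation to the logarithm. The target, embedding, and timestep weighting together choose the approximant. The weighting can supply as many exact eigenvalues as the embedding itself, so a trained model can generate much more accurately than it denoises.

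**Limitations and future work.** We assume Gaussian data, a predictor linear in $z$, population training, and exact integration. Theorems 2 and 6(b) do not bound the gates or the intermediate trajectory, and we expect those constructions to be poorly conditioned. The matched weighting is nonintegrable, so a practical implementation would truncate it. We have not optimized the exponent $1/8$ in Theorem 6, and we do not know whether its factor of two is necessary. Whether (5) has a nonlinear counterpart remains open.

## AI USE STATEMENT

This manuscript was written by an AI system. No numerical experiments were run, and all reported values come from the stated formulas.

## A Proofs for Section 4

Write $\mathcal P_n$ for the real polynomials of degree at most $n$. Two identities follow from (1) and Definition 1:

$$\log\lambda-r(\lambda)=2\int_0^1(g_\lambda-\Pi_\lambda g_\lambda)\,dt,\tag{9}$$

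$$q_\lambda g_\lambda=\lambda\ell_1-\ell_0,\qquad\ell_1=t(1-tu_0),\quad\ell_0=(1-t)\big(1+(1-t)u_0\big).\tag{10}$$

### A.1 Proof of Theorem 1

**Rationality.** The forms $\int wt^2\psi\chi$ and $\int w(1-t)^2\psi\chi$ are positive definite on $\Psi$. Choose a basis $\psi_1,\dots,\psi_K$ in which the first is the identity and the second is $\mathrm{diag}(\tau_k)$, with $\tau_k>0$. Then $\langle\psi_j,\psi_k\rangle_\lambda=(\lambda+\tau_k)\delta_{jk}$ for every $\lambda$. By (10),

$$r(\lambda)=\log\sigma^2+2\sum_{k=1}^K\Big(\int\psi_k\Big)\frac{\lambda\int w\psi_k\ell_1-\int w\psi_k\ell_0}{\lambda+\tau_k}.\tag{11}$$

The integrals converge because $\ell_0$ and $\ell_1$ are linear combinations of $q_1g_1$ and $q_2g_2$. Hence $r\in\mathcal R_K$.

**The minimizer.** We adapt the projection argument of Anonymous (2027). Write $c(t)f(z;t)=A(t)z$. The entries of $A$ lie in $\Psi$, and its range lies in $\mathrm{col}(U)$. Since the coordinates of $z_t$ in the eigenbasis are uncorrelated,

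$$\Delta(f)=\sum_i\|Ae_i-g_{\lambda_i}e_i\|_{\lambda_i}^2.$$

Let $P_U$ be the orthogonal projection onto $\mathrm{col}(U)$. The projection of $g_{\lambda_i}e_i$ onto $\Psi\otimes\mathrm{col}(U)$ is $(\Pi_{\lambda_i}g_{\lambda_i})P_Ue_i$. Therefore

$$\Delta(f)\ge\sum_i\|g_{\lambda_i}\|_{\lambda_i}^2-\sum_iS(\lambda_i)\|P_Ue_i\|^2.$$

The numbers $\|P_Ue_i\|^2$ lie in $[0,1]$ and sum to at most $m$. The last sum is thus at most $\sum_{i\in I}S(\lambda_i)$, and $f^\star$ attains the resulting bound. For $m\ge D$, $f^\star$ is the unique least-squares solution among all matrices with entries in $\Psi$.

Finally, the scalar equation $\dot Z=u(t)Z$ multiplies the variance by $\exp(2\int u)$. This gives the stated $\hat\lambda_i$. □

### A.2 Proof of Theorem 2

After adding zero terms if necessary, write

$$r(\lambda)=\log\sigma^2+2\sum_{k=1}^K\frac{b_{k1}\lambda-b_{k0}}{\lambda+\tau_k}$$

with distinct $\tau_k>0$. Put $t_k=1/(1+\sqrt{\tau_k})$, and choose disjoint closed intervals $I_k\subset(0,1)$ containing these points in their interiors.

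Fix $k$. The functions $\ell_1=\alpha t/d_\alpha$ and $\ell_0=(1-\alpha)(1-t)/d_\alpha$ are linearly independent on every interval. We can therefore choose a continuous $\chi$ supported in $I_k$ such that

$$\int\chi\ell_1=b_{k1},\qquad\int\chi\ell_0=b_{k0},\qquad\chi(t_k)\ne0,$$

and $\chi$ takes both signs. To do so, arrange the last two properties first, and then correct the two integrals on a small subinterval.

Let $\zeta(t)=(1-t)^2-\tau_kt^2$, and consider the convex cone

$$\mathcal C=\Big\{\Big(\int W\chi^2\zeta,\ \int W\chi^2t^2,\ \int W\chi\Big):W\in C(I_k),\ W>0\Big\}\subset\mathbb R^3.$$

Concentrating $W$ near a point $t$ with $\chi(t)\ne0$ shows that

$$\big(|\chi(t)|\zeta(t),\ |\chi(t)|t^2,\ \mathrm{sign}\,\chi(t)\big)\in\overline{\mathcal C}.$$

Letting $t$ approach zeros of $\chi$ through each sign gives $(0,0,\pm1)\in\overline{\mathcal C}$. Hence $(\zeta(t)/t^2,1,y)\in\overline{\mathcal C}$ for all real $y$ and all $t$ near $t_k$. Since $\zeta$ changes sign at $t_k$, the point $(0,1,1)$ is interior to $\overline{\mathcal C}$. A convex subset of $\mathbb R^3$ contains the interior of its closure, so some $W$ attains $(0,1,1)$.

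Set $\psi_k=W\chi$ and $w=1/W$ on $I_k$, with $\psi_k=0$ elsewhere. Then

$$\int wt^2\psi_k^2=1,\quad\int w(1-t)^2\psi_k^2=\tau_k,\quad\int\psi_k=1,\quad\int w\psi_k\ell_j=b_{kj}.$$

Extend $w$ positively and continuously to $[0,1]$, and take $\phi_k=d_\alpha\psi_k$. The supports are disjoint, so (11) gives the required response. Normalizing $w$ does not change any projection. □

## B Proofs for Section 5

### B.1 Proof of Theorem 3

**Part (a).** From $1-tu_\lambda=(1-t)/q_\lambda$ we obtain

$$u_\lambda-u_\mu=\frac{(\lambda-\mu)\,t(1-t)}{q_\lambda q_\mu}.\tag{12}$$

A matched pair therefore has $wq_\lambda g_\lambda=\lambda-\mu$, so $\langle\chi,g_\lambda\rangle_\lambda=(\lambda-\mu)\int\chi$. Taking $\chi=g_\lambda-\Pi_\lambda g_\lambda$ and using (9) proves (5). Taking $\chi=\Pi_\lambda g_\lambda$ gives

$$S(\lambda)=\tfrac12(\lambda-\mu)\big(r(\lambda)-\log\mu\big).$$

Both $S$ and $\eta$ are nonnegative, so $e^{r(\lambda)}$ lies between $\mu$ and $\lambda$ when $\lambda\ne\mu$. The case $\lambda=\mu$ follows from $g_\mu=0$.

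For $\mu=2$ and $\lambda_i\le1$,

$$0\le\sqrt{\hat\lambda_i}-\sqrt{\lambda_i}\le\frac{\sqrt2}{2}\log\frac{\hat\lambda_i}{\lambda_i}=\frac{\sqrt2\,\eta(\lambda_i)}{2-\lambda_i}\le\sqrt2\,\eta(\lambda_i).$$

Since $\Delta(f^\star)=\sum_i\eta(\lambda_i)$, summing gives $W_2\le\sqrt2\,\Delta(f^\star)$.

**Part (b).** Suppose that $wq_\lambda g_\lambda$ is constant in $t$ for two values of $\lambda$. By (10), $w\ell_1=c_1$ and $w\ell_0=c_0$ are constants. Both are positive, because $\ell_1>0$ near $0$ and $\ell_0>0$ near $1$. For $\mu=c_0/c_1$ we get $g_\mu=0$, that is, $u_0=u_\mu$. Then $\ell_1=t(1-t)/q_\mu$, and the pair is matched up to scaling.

For an unmatched pair, $wq_\lambda g_\lambda$ is thus nonconstant for all but at most one $\lambda$. For such $\lambda$, the functionals $\chi\mapsto\int\chi$ and $\chi\mapsto\langle\chi,g_\lambda\rangle_\lambda$ are linearly independent on $C_c(0,1)$. With $\Psi=\mathrm{span}\{\chi\}$,

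$$r(\lambda)-\log\sigma^2=\frac{2\langle\chi,g_\lambda\rangle_\lambda\int\chi}{\|\chi\|_\lambda^2}$$

can therefore have either sign. This proves the first claim.

For the second, choose $\chi$ with $\langle\chi,g_\lambda\rangle_\lambda=0$ and $\int\chi=1$, and take $\Psi=\mathrm{span}\{g_\lambda+\delta\chi\}$. As $\delta\to0$, we have $\Pi_\lambda g_\lambda=(1+O(\delta^2))(g_\lambda+\delta\chi)$. Consequently $\eta(\lambda)\sim\delta^2\|\chi\|_\lambda^2$ and $r(\lambda)-\log\lambda\sim2\delta$. □

### B.2 Proof of Proposition 1

**Step 1: Training is a polynomial extremal problem.** Put $\tau=(1-t)^2/t^2$, so that $q_\lambda=t^2(\tau+\lambda)$ and $|d\tau|=2(1-t)t^{-3}dt$. Define

$$M(\tau)=\prod_k(\tau+\mu_k),\qquad N(\tau)=\prod_k(\tau+\nu_k),\qquad\Omega=(\tau+\mu)MN.$$

By (6), $\Psi$ consists of the functions $(1-t)t^{-3}p(\tau)/((\tau+\mu)M(\tau))$ with $p\in\mathcal P_{K-1}$. By (12), the corresponding residuals are

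$$g_\lambda-\psi=\frac{1-t}{t^3}\,\frac{P(\tau)}{(\tau+\mu)(\tau+\lambda)M(\tau)},\qquad P=(\lambda-\mu)M-(\tau+\lambda)p.$$

Here $P$ ranges over all elements of $\mathcal P_K$ with $P(-\lambda)=(\lambda-\mu)M(-\lambda)$. Define an inner product on $\mathcal P_K$ by

$$[P,Q]=\int_0^\infty\frac{P(\tau)Q(\tau)}{\Omega(\tau)(\tau+\lambda)}\,d\tau.$$

Changing variables gives

$$\|g_\lambda-\psi\|_\lambda^2=\tfrac12[P,P],\qquad2\int_0^1(g_\lambda-\psi)\,dt=[P,N].$$

Let $P_\star$ minimize $[P,P]$ subject to $P(-\lambda)=1$, and let $J$ be the minimum. Optimality gives $[P_\star,Q]=JQ(-\lambda)$ for all $Q\in\mathcal P_K$. Training selects $P=(\lambda-\mu)M(-\lambda)P_\star$, so (9) yields

$$\log\lambda-r(\lambda)=(\lambda-\mu)M(-\lambda)N(-\lambda)J=J\prod_{j=0}^{2K}(\lambda-a_j^2).$$

Put $a=\sqrt\lambda$ and $h(\xi)=\prod_j(\xi+a_j)$. The right side equals $\Theta B(a)$ with $\Theta=h(a)^2J$.

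**Step 2: Lower bound.** For real $s$ we have $|h(is)|^2=\Omega(s^2)$. Thus, with $G(\xi)=P(-\xi^2)/h(\xi)$,

$$[P,P]=\int_{\mathbb R}|G(is)|^2\frac{|s|}{s^2+a^2}\,ds.\tag{13}$$

The function $\xi G(\xi)^2$ is bounded and analytic on the closed right half-plane. Its Poisson formula at $a$ gives $aG(a)^2\le(a/\pi)[P,P]$. For $P=P_\star$ we have $G(a)=1/h(a)$, and hence $\Theta\ge\pi$.

**Step 3: Upper bound.** Since $h(-\xi)=-B(\xi)h(\xi)$, the function

$$p(\xi)=\frac{h(\xi)+B(a)h(-\xi)}{\xi+a}$$

is a real polynomial of degree at most $2K$. It satisfies

$$p(a)=\frac{h(a)(1-B(a)^2)}{2a},\qquad p(-a)=h(a)B'(a).$$

Define $P\in\mathcal P_K$ by $P(-\xi^2)=(p(\xi)+p(-\xi))/2$. Then $|G(is)|\le(1+|B(a)|)/\sqrt{s^2+a^2}$, so (13) gives $[P,P]\le(1+|B(a)|)^2/a^2$. Using $P/P(-\lambda)$ as a competitor,

$$\Theta\le\frac{16(1+|B(a)|)^2}{\big(1-B(a)^2+2aB'(a)\big)^2}$$

whenever the denominator is nonzero.

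If $\nu_k=\mu_k$, then $B=b\beta^2$, where $b(\xi)=(\xi-\sqrt\mu)/(\xi+\sqrt\mu)$. Both $b$ and $\beta$ map the right half-plane into the unit disc. The Schwarz–Pick lemma gives $2a|b'(a)|\le1$ and $2a|\beta'(a)|\le1$. When $|\beta(a)|\le1/8$, it follows that

$$|B(a)|\le\beta(a)^2\le\tfrac1{64},\qquad2a|B'(a)|\le\beta(a)^2+2|\beta(a)|\le\tfrac{17}{64}.$$

These bounds give $\Theta<32$. □

### B.3 Proof of Theorem 4

We use the classical alternation argument of de la Vallée Poussin.

**Lemma 1 (Alternation).** *Take $2K+2$ distinct eigenvalues, and place one node strictly between each consecutive pair. For every $r\in\mathcal R_K$, one of these eigenvalues satisfies $|\log\lambda-r(\lambda)|\ge\pi|B(\sqrt\lambda)|>0$.*

*Proof.* Let $\tilde r$ be the response of the interpolating design with these nodes. By Proposition 1, $\log-\tilde r$ alternates in sign at the eigenvalues and has magnitude at least $\pi|B(\sqrt\lambda)|$ there. If the claim failed, $r-\tilde r$ would also alternate strictly, and so would have $2K+1$ positive zeros. Its numerator has degree at most $2K$, so it would vanish identically. This contradicts strict alternation. □

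If $D\ge2K+2$, Theorem 1 and Lemma 1 rule out exact generation. If $D\le2K+1$, include all eigenvalues among the nodes of (6). Proposition 1 gives exact generation, and Theorem 2 transfers the response to any $\alpha$-target. □

### B.4 Proof of Theorem 5

We use two published estimates.

**(Z)** (Zolotarev; see Beckermann & Townsend, 2017, Section 3.) For $0<\theta<1$ and $n\ge1$, there are $b_1,\dots,b_n>0$ such that

$$\max_{\theta\le\xi\le1}\prod_{j=1}^n\Big|\frac{\xi-b_j}{\xi+b_j}\Big|\le2\exp\Big(-\frac{\pi^2n}{2\log(4/\theta)}\Big).$$

**(G)** (Ganelius; see Tanaka et al., 2016, Theorem 2.6, with exponent $1/2$.) There is an absolute constant $C_G$ such that, for each $n\ge1$, some $b_1,\dots,b_n>0$ satisfy

$$\max_{0\le\xi\le1}\sqrt\xi\,\prod_{j=1}^n\Big|\frac{\xi-b_j}{\xi+b_j}\Big|\le C_Ge^{-\pi\sqrt{n/2}}.$$

**Upper bound in (a).** Take $\mu=1$ and $\mu_k=\nu_k=b_k^2$, using (Z) with $n=K$ and $\theta=\kappa^{-1/2}$. For $\lambda\in[1/\kappa,1]$,

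$$32\beta(\sqrt\lambda)^2\le128\,e^{-2\pi^2K/\log(16\kappa)}\le\varepsilon\le\tfrac12.$$

In particular $|\beta(\sqrt\lambda)|\le1/8$, and Proposition 1 gives $\mathcal E\le\varepsilon$.

**Upper bound in (b).** Take $\mu_k=\nu_k=b_k^2$ from (G). Then $\xi\beta(\xi)^2\le\delta:=C_G^2e^{-\pi\sqrt{2K}}$ on $[0,1]$. Choose $\sqrt\mu=64\delta$, and write $a=\sqrt\lambda$.

If $64\delta\le a\le1$, then $|\beta(a)|\le1/8$, so $|\log\lambda-r(\lambda)|\le32\delta/a\le1/2$. Hence

$$|e^{r(\lambda)/2}-a|\le a(e^{16\delta/a}-1)\le32\delta.$$

If $a<64\delta$, Theorem 3(a) places $e^{r(\lambda)/2}$ in $[a,64\delta]$. The error is at most $64\delta$ in both cases.

**Lower bounds.** Put $n=2K+1$. Each hard spectrum has the form $\{e^{2X(j)}\}_{j=0}^n$ for a continuous, strictly increasing function $X$ on $[0,n]$. Choose the nodes $\exp(2\int_{l-1}^lX)$ for $l=1,\dots,n$. These strictly interlace the eigenvalues. Let

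$$F(y)=\log\coth(|y|/2)=2\sum_{k\ \mathrm{odd}}\frac{e^{-k|y|}}k,\qquad\int_{\mathbb R}F=\frac{\pi^2}2,\qquad\int_0^\infty yF(y)\,dy=\frac74\zeta(3).$$

The function $F$ is convex on each half-line. Jensen's inequality on each interval $[l-1,l]$ therefore gives

$$-\log|B(e^{X(j)})|=\sum_{l=1}^nF\Big(\int_{l-1}^l\big(X(u)-X(j)\big)du\Big)\le\int_0^nF\big(X(u)-X(j)\big)\,du.\tag{14}$$

For (a), take $X(u)=(u-n)\log\kappa/(2n)$. The right side of (14) is at most $\pi^2n/\log\kappa$, and Lemma 1 gives the claim.

For (b), take $X(u)=\pi(\sqrt u-\sqrt n)$. After substituting $y=\pi\sqrt u$, the right side of (14) is at most

$$\frac2{\pi^2}\int_0^\infty yF(y-\pi\sqrt j)\,dy\le\frac2{\pi^2}\int_{\mathbb R}\big(\pi\sqrt j+\max\{y,0\}\big)F(y)\,dy=\pi\sqrt j+\frac{7\zeta(3)}{2\pi^2}.$$

Thus $\sqrt\lambda\,|B(\sqrt\lambda)|\ge0.65\,e^{-\pi\sqrt n}$ at every eigenvalue. At the eigenvalue supplied by Lemma 1, concavity and $|B(\sqrt\lambda)|\le1$ give

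$$|e^{r(\lambda)/2}-\sqrt\lambda|\ge\sqrt\lambda\,\big(1-e^{-\pi|B(\sqrt\lambda)|/2}\big)\ge(1-e^{-\pi/2})\sqrt\lambda\,|B(\sqrt\lambda)|\ge\tfrac12e^{-\pi\sqrt n}.\qquad\square$$

### B.5 Details for Remark 1

At full width the loss separates over matrix entries, so the minimizer is diagonal in the eigenbasis. For $\alpha=1$, a gate $s_i\in\mathrm{span}\{\phi_k\}$ has velocity coefficient $(s_i(t)-1)/(1-t)$.

If $s_i(1)\ne1$ for some $i$, that variance tends to $0$ or $\infty$. Then $\mathcal E=\infty$, and the error in that standard deviation is at least $\sqrt{\lambda_D}$. All three lower bounds follow.

Otherwise every $s_i$ also minimizes its loss among gates with $s(1)=1$. The velocity coefficients of these gates form an affine space of continuous functions, of dimension $K-1$. Formula (11) applies to this space, so the generated variances are again given by a function in $\mathcal R_K$. □

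## C Proofs for Section 6

### C.1 Proof of Theorem 6(a)

**Step 1: The poles stay away from zero.** Write $y=1-t$, $y_1=1-t_0$, and $y_0=y_1/(2K^2)$. Every $\psi\in\Psi$ equals $p(y)/d_\alpha$ with $p\in\mathcal P_{K-1}$. Expansion in Legendre polynomials gives

$$\max_{[0,y_1]}p^2\le\frac{K^2}{y_1}\int_0^{y_1}p^2,\qquad\text{and hence}\qquad\int_0^{y_0}p^2\le\int_{y_0}^{y_1}p^2.$$

Regularity then implies $\int_{y<y_0}w\psi^2\le C_0\Lambda_\alpha^2\int_{y>y_0}w\psi^2$. Consequently,

$$\int w(1-t)^2\psi^2\ge\frac{y_0^2}{1+C_0\Lambda_\alpha^2}\int wt^2\psi^2.$$

Every $\tau_k$ in (11) is therefore at least $\tau_\star=c_1K^{-4}$, where $c_1\in(0,1]$ depends only on $\alpha$ and $w$.

**Step 2: The response is too flat at small eigenvalues.** Put $L=10^4K^3$, and suppose that $\kappa\ge KL/\tau_\star$. The hypothesis gives $|r-\log|\le1$ on $[1/\kappa,1]$. Hence $R(\xi)=r(\xi/\kappa)+\log\kappa$ satisfies $|R(\xi)-\log\xi|\le1$ on $[1,L]$.

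Write $R=P/Q$, with $P\in\mathcal P_K$ and $Q(\xi)=\prod_k(1+\xi/(\kappa\tau_k))$. On $[1,L]$ we have $1\le Q\le e$ and $0\le Q'/Q\le1/L$, so $|P|\le e(1+\log L)$. Markov's inequality states that $\max|P'|\le2K^2\max|P|/(L-1)$ on this interval. Thus

$$|R'|\le(1+\log L)\Big(\frac{2eK^2}{L-1}+\frac1L\Big)\le\frac{12(1+\log L)}{10^4K}<\frac1{20}.$$

This contradicts $R(e^3)-R(1)\ge1$, because $e^3-1<20$. We conclude that $\kappa<KL/\tau_\star=10^4K^8/c_1$. □

### C.2 Proof of Theorem 6(b)

**Step 1: The error is bounded by a product of two distances.** Let $\Omega=\prod_{j=1}^Nq_{\nu_j}$. Normalization does not affect the response, so take $w=d_\alpha/\Omega$. Then $\Psi=\mathcal P_{2N-2}/d_\alpha$. For $P\in\mathcal P_{2N}$, write $\widetilde P=P/(d_\alpha q_\lambda)$. We have

$$g_\lambda=\widetilde\ell\quad\text{with}\quad\ell=\alpha t\lambda-(1-\alpha)(1-t),\qquad\frac1{wq_\lambda}=\widetilde\Omega.$$

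By (9), $\log\lambda-r(\lambda)=2\langle\widetilde\ell-\Pi_\lambda\widetilde\ell,\widetilde\Omega\rangle_\lambda$. The first factor is orthogonal to $\Psi$, so

$$|\log\lambda-r(\lambda)|\le2\,\mathrm{dist}_\lambda(\widetilde\ell,\Psi)\,\mathrm{dist}_\lambda(\widetilde\Omega,\Psi).\tag{15}$$

For $\lambda=\nu_j$ we have $\widetilde\Omega\in\Psi$, which proves exactness at the nodes.

**Step 2: A trial polynomial.** Put $a=\sqrt\lambda$. The roots of $q_\lambda$ are $t_+=1/(1+ia)$ and its conjugate. If $P,Q\in\mathcal P_{2N}$ agree at $t_+$, then $q_\lambda$ divides $P-Q$, so $\widetilde P-\widetilde Q\in\Psi$.

Let $b=\lambda^{1/4}$ and $b_j=\nu_j^{1/4}$. Define

$$h(y)=\prod_{j<N}(y-b_je^{-i\pi/4})(y+b_je^{i\pi/4}),\qquad T(y^2)=\frac{h(y)+h(-y)}2.$$

Then $h(y)h(-y)=\prod_{j<N}(y^4+\nu_j)$, and $h(-y)=\overline{h(y)}$ for real $y$. Hence $T\in\mathcal P_{N-1}$, and $T(s)^2\le\prod_{j<N}(s^2+\nu_j)$ for $s\ge0$. At $y=be^{i\pi/4}$,

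$$\Big|\frac{h(-y)}{h(y)}\Big|=\rho:=\prod_{j<N}\frac{|b-b_j|}{b+b_j}<1.$$

It follows that $T(ia)\ne0$ and

$$\frac{\prod_{j<N}|\lambda-\nu_j|}{|T(ia)|^2}=\frac{4|h(y)h(-y)|}{|h(y)+h(-y)|^2}\le\frac{4\rho}{(1-\rho)^2}.\tag{16}$$

For $\gamma=\gamma_1+i\gamma_2\in\mathbb C$ and $s=(1-t)/t$, set

$$P_\gamma(t)=t^NT(s)(\gamma_1a+\gamma_2s).$$

This is a real polynomial in $t$ of degree at most $N$. It satisfies $P_\gamma(t_+)=t_+^NT(ia)a\gamma$, and $P_\gamma^2\le|\gamma|^2q_\lambda\Omega/q_{\nu_N}$ on $[0,1]$. With $d_-=\min\{\alpha,1-\alpha\}$,

$$\|\widetilde P_\gamma\|_\lambda^2=\int_0^1\frac{P_\gamma^2}{d_\alpha\Omega q_\lambda}\,dt\le\frac{|\gamma|^2}{d_-}\int_0^1\frac{dt}{q_{\nu_N}}=\frac{\pi|\gamma|^2}{2d_-\sqrt{\nu_N}}.$$

Given $Q\in\mathcal P_{2N}$, choose $\gamma$ so that $P_\gamma(t_+)=Q(t_+)$. We obtain

$$\mathrm{dist}_\lambda(\widetilde Q,\Psi)^2\le\frac{\pi\,|Q(t_+)|^2}{2d_-\sqrt{\nu_N}\,\lambda\,|t_+|^{2N}|T(ia)|^2}.$$

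Direct evaluation gives $|\ell(t_+)|\le a\max\{\alpha,1-\alpha\}$ and $|\Omega(t_+)|=|t_+|^{2N}\prod_{j\le N}|\lambda-\nu_j|$. Substituting into (15) and using (16),

$$|\log\lambda-r(\lambda)|\le\pi\Lambda_\alpha\,\frac{|\lambda-\nu_N|}{\sqrt{\lambda\nu_N}}\,\frac{4\rho}{(1-\rho)^2}.\tag{17}$$

The density is symmetric in the nodes, so for each $\lambda$ any node may serve as $\nu_N$.

**Step 3: Choice of nodes.** Take

$$n=\Big\lceil\frac{\log(256\kappa)\log(64\Lambda_\alpha/\varepsilon)}{2\pi^2}\Big\rceil$$

nodes whose fourth roots are given by (Z) with $\theta=\kappa^{-1/4}$. Add $\lceil\frac14\log\kappa\rceil$ geometrically spaced nodes, so that every $\lambda\in[1/\kappa,1]$ is within a factor $e^2$ of one of them. Use that added node as $\nu_N$. Then

$$\frac{|\lambda-\nu_N|}{\sqrt{\lambda\nu_N}}\le2\sinh1,\qquad\rho\le2e^{-2\pi^2n/\log(256\kappa)}\le\frac{\varepsilon}{32\Lambda_\alpha}\le\frac1{64}.$$

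Since $8\pi\sinh(1)\,(64/63)^2<32$, inequality (17) gives $|\log\lambda-r(\lambda)|\le\varepsilon$. Finally, $K=2\big(n+\lceil\frac14\log\kappa\rceil\big)-1$ satisfies the stated bound. □
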